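\documentclass[11pt]{article}
\usepackage{mathptmx}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\NN}{{\mathbb N}}
\newcommand{\ZZ}{{\mathbb Z}}

\begin{document}

\title{Limits of the walk back procedure for cost minimization of a series-parallel system}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Castro, Gago, Hartillo, Puerto and Ucha minimize the cost of a reliable series-parallel system by walking back along the Gr\"obner basis of a linear relaxation. We determine how much a better relaxation can gain in the worst case. We allow any linear system in nonnegative integer variables that keeps the reliable designs within their greedy cost bound, and we count one step for each vector of the test set and each trial of a vector at a node. Let $V$ be the number of feasible points of their relaxation. On a family with two component types per subsystem, every relaxation with its Gr\"obner basis needs $V$ steps up to a polynomial factor, so their choice is essentially optimal. If the basis is replaced by any test set for a single right-hand side, the worst case becomes $\sqrt V$ up to a factor polynomial in the number of available components; the upper bound here uses knowledge of the optimum. For relaxations that retain the linear constraints of the model we also prove a trade-off between nodes and basis size, on explicit instances and on random ones with many component types.
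\end{abstract}

\section{Introduction}\label{intro}

A series-parallel system works when each of its subsystems has a working component. Its reliability can be raised by installing more components or better ones, and the redundancy allocation problem asks for the cheapest design that reaches a prescribed level. The problem is NP-hard \cite{chern}. Exact methods rely on dynamic programming \cite{yalaoui}, branch and bound \cite{djerdjour} or Lagrangian relaxation \cite{ruan}.

Castro et al.\ \cite{castro} proposed an algebraic method, based on the walk back procedure of Tayur et al.\ \cite{tayur} and later refined in \cite{gago}. They replace the reliability constraint by a cost bound, give a closed formula for the Gr\"obner basis of the resulting linear problem $(LRP)$, and search along this basis from the optimum of $(LRP)$. The basis has quadratic size, but the number of nodes grows quickly in their experiments. Two remedies suggest themselves:
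\begin{itemize}
\item use a tighter relaxation, with new constraints and new variables, whose Gr\"obner basis is still manageable, or
\item also give up the Gr\"obner basis, and use a smaller test set which only serves the given right-hand side, in the spirit of \cite{uwz}.
\end{itemize}

In this paper we find the worst-case limit of both. A relaxation may be any linear system in nonnegative integer variables which keeps the reliable designs of $(LRP)$. It may be chosen with knowledge of the costs and of the optimum. Let $G$ be the test set and let $W$ be the set of points of the relaxation that are cheaper than the true optimum. The procedure lists $G$ and tries all of it at each point of $W$, so we call $|G|(|W|+1)$ the \emph{work}. Let $n$ be the number of subsystems and $V$ the number of feasible points of $(LRP)$.

The first remedy gains essentially nothing. On an explicit family with $V=2^n$, every relaxation with its Gr\"obner basis has work at least $V/(4\sqrt n)$, while that of \cite{castro} has work at most $3nV$ (Theorem \ref{thm:work}). On a second family, any relaxation that retains the linear constraints of the model and has $|W|\le V/2^{n+1}$ has a Gr\"obner basis of size at least $V^2/2^{2n+1}$ (Theorem \ref{thm:tradeoff}). A similar alternative holds for random instances modelled on \cite[Table 2]{castro}, with $15$ subsystems and a growing number of types (Theorem \ref{thm:random}).

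The second remedy gains a square root and no more. There are instances on which every relaxation, with any test set, has work at least $\sqrt V/(2n)-1$ (Theorem \ref{thm:lower}). Conversely, for every feasible instance with integer costs, one additional inequality, which depends on the optimum, admits a test set with work at most $7U\sqrt V$, where $U$ is the number of available components (Theorem \ref{thm:upper}). None of these results uses a complexity assumption.

We know of no earlier lower bound that ranges over both relaxations and test sets. The closest results are of two kinds. The exponential bounds of Jeroslow \cite{jeroslow}, Chv\'atal \cite{chvatal} and Alekhnovich et al.\ \cite{alekhnovich} concern branching and dynamic programming on a given knapsack formulation. The bounds on exact neighborhoods \cite{savage} and on the size of formulations \cite{kaibel,schade}, including the recent truly exponential bound for knapsack polytopes \cite{pelleriti}, concern objects that must serve all cost vectors. Neither kind applies to our question. Here the cost vector is fixed, the formulation is free, and in our explicit instances a single inequality cuts out the reliable points of $(LRP)$.

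Section \ref{sec:model} fixes the model, and Section \ref{sec:review} recalls test sets and the walk back procedure. In Section \ref{sec:labels} we build systems with prescribed costs. Section \ref{sec:groebner} treats Gr\"obner bases, Section \ref{sec:single} arbitrary test sets, and Section \ref{sec:random} random instances. Section \ref{sec:conclusion} discusses the scope of the results.

\section{General model}\label{sec:model}

We follow the notation of \cite{castro}.
\begin{itemize}
\item $n$ is the number of subsystems, $k_i$ the number of component types of subsystem $i$, and $N=k_1+\cdots+k_n$.
\item $r_{ij}\in(0,1)$ and $c_{ij}>0$ are the reliability and the cost of type $j$ in subsystem $i$. Costs are integers, except in Section \ref{sec:random}.
\item $u_{ij}\ge1$ is the number of available copies of that type, and $U=\sum u_{ij}$.
\item $R_0$ is the required reliability.
\end{itemize}
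A \emph{design} is a vector $x\in\NN^N$ with $x\le u$ and $\sum_jx_{ij}\ge1$ for all $i$. With nonnegative slack variables these conditions read
\begin{equation}\label{eq:rows}
\sum_{j}x_{ij}-d_i=1,\qquad x_{ij}+t_{ij}=u_{ij}.
\end{equation}
A design is \emph{reliable} if
$$R(x)=\prod_{i=1}^n\Bigl(1-\prod_{j=1}^{k_i}(1-r_{ij})^{x_{ij}}\Bigr)\ge R_0.$$
We assume that a reliable design exists. The problem is to find one of minimum cost $c\cdot x$, and this minimum is denoted by $c^*$.

The greedy algorithm of \cite{castro} starts from $x=u$ and processes the types by nonincreasing \emph{rate} $c_{ij}/(-\log(1-r_{ij}))$. It removes copies of the current type as long as the result is a reliable design. Let $c^0$ be the cost of its output. The relaxed problem is
$$(LRP)\qquad\min\{c\cdot x~:~x\mbox{ is a design},\ c\cdot x\le c^0\},$$
and $V$ is its number of feasible points. We write $x\wedge z$ and $x\vee z$ for the coordinatewise minimum and maximum.

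\section{A review on test sets and the walk back procedure}\label{sec:review}

\subsection{Relaxations and test sets}

Let $A$ be an integer matrix, $b$ an integer vector, and
$$S=\{v=(x,w)\in\NN^N\times\NN^{N'}~:~Av=b\},\qquad\pi(x,w)=x.$$
The cost of $v$ is $c\cdot\pi(v)$. We call the system a \emph{relaxation} if $\pi(S)$ contains all reliable designs of cost at most $c^0$. It is a \emph{strengthening} if, in addition, the $d_i$ and $t_{ij}$ are among its variables and (\ref{eq:rows}) among its equations. There is no restriction on the size or the entries of $A$. Adding valid inequalities and auxiliary variables to $(LRP)$ gives a strengthening.

Fix any term order $\prec$ that compares costs first. A finite set $G\subset\ZZ^{N+N'}$ is a \emph{test set} for $S$ if for each $v\in S$ other than the least one there is $g\in G$ with $v-g\in S$ and $v-g\prec v$.

By the \emph{Gr\"obner basis} of a relaxation we mean the reduced Gr\"obner basis of the toric ideal of $A$ for $\prec$, with each binomial identified with its leading exponent minus its trailing exponent. We only use the fact that it is a test set for every right-hand side $b$ (\cite{conti}, \cite[Ch.~5]{sturmfels}). Our lower bounds hold for every choice of $\prec$. By \cite[Thm.~1]{castro}, the Gr\"obner basis of $(LRP)$, for the order used there, has $\sum_ik_i(k_i+1)/2$ elements.

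\subsection{Walk back procedure}

The procedure starts at the least point of $S$. It expands a node $v$ by forming $v+g$ for all $g\in G$ and keeping the results that lie in $S$. A node is pruned if it projects to a reliable design, or if a better reliable design is known. Put
$$W=\{v\in S~:~c\cdot\pi(v)<c^*\}.$$

\begin{lemma}\label{lem:nodes}
In whatever order the nodes are processed, every point of $W$ is expanded.
\end{lemma}
\begin{proof}
From $v\in W$, the test set gives a descending path to the least point of $S$. This path lies in $W$, and neither pruning rule applies to a point of $W$. By induction along the reversed path, all its points are generated and expanded.
\end{proof}

Thus listing $G$ and running the procedure takes at least $|G|(|W|+1)$ steps. An implementation that avoids unsuccessful trials still takes $|G|+|W|$ steps, and we bound this quantity too. All the bounds start from the next lemma.

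\begin{lemma}\label{lem:exit}
Let $G$ be a test set for a relaxation, and let $x,z$ be reliable designs with $c\cdot z<c\cdot x\le c^0$.
\begin{enumerate}
\item[(a)] There is $y\in\pi(S)$ with $y\ne x$, $c\cdot y\le c\cdot x$ and $x-y\in\pi(G)$.
\item[(b)] If $G$ is the Gr\"obner basis, we can also require $y\ge x\wedge z$.
\item[(c)] If $G$ is the Gr\"obner basis of a strengthening, we can also require that $y$ be a design with $x\wedge z\le y\le x\vee z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Define $\ell\in\NN^{N+N'}$ as follows. In (a), $\ell=0$. In (b), $\ell=(x\wedge z,0)$. In (c), $\ell$ has $x$-part $x\wedge z$, $t$-part $u-(x\vee z)$, and zeros elsewhere. In each case $S'=\{v\in S:v\ge\ell\}$ contains points over $x$ and over $z$. Also $G$ is a test set for $S'$. This is trivial in (a). In (b) and (c) it holds because $S'-\ell$ is the solution set for the right-hand side $b-A\ell$, and $\prec$ is invariant under translation.

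Let $v$ be the least point of $S'$ over $x$. It is not the least point of $S'$, since $z$ is cheaper. Choose $g\in G$ with $v-g\in S'$ and $v-g\prec v$, and put $y=\pi(v-g)$. The choice of $v$ gives $y\ne x$. The other properties follow from $v-g\prec v$, from $v-g\ge\ell$ and, in (c), from (\ref{eq:rows}).
\end{proof}

The use of the slack variables $t$ in (c) is the mechanism familiar from Lawrence liftings \cite[Ch.~7]{sturmfels}.

\section{Systems with prescribed costs}\label{sec:labels}

A design is \emph{simple} if it has exactly one component in each subsystem. A \emph{labelling} assigns to the types integers $a_{ij}$ which are distinct within each subsystem. The label of a simple design $x$ is $a\cdot x$.

\begin{lemma}\label{lem:build}
Let $n\ge2$, let $a$ be a labelling, and let $T$ be the label of some simple design. There is an instance with $u_{ij}=4$ such that:
\begin{enumerate}
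\item[(i)] the cost of a simple design is a constant plus its label, and the design is reliable if and only if its label is at least $T$;
\item[(ii)] the feasible points of $(LRP)$ are the simple designs, so $V=k_1\cdots k_n$;
\item[(iii)] every $y\in\NN^N$ with $c\cdot y\le c^0$ has at most $n$ components, and if also $c\cdot y\ge c^*$, then $y$ is a simple design.
\end{enumerate}
\end{lemma}
\begin{proof}
Take an integer $M\ge1$ with $|a_{ij}|\le M$, and put $\varepsilon=1/(250n^2M^2)$, $D=2nM+1$ and $K=n2^nD/\varepsilon$. Define
$$c_{ij}=K+2^{i-1}D+a_{ij},\quad r_{ij}=0.994\,(1+\varepsilon a_{ij}),\quad R_0=0.994^n\bigl(1+\varepsilon(T-\tfrac12)\bigr).$$
Then $r_{ij}\in[0.99,0.998]$ and $K<c_{ij}<K+K/n$.

A simple design $x$ costs $nK+(2^n-1)D+a\cdot x$. Expanding the product gives $R(x)=0.994^n(1+\varepsilon\,a\cdot x+E)$ with $|E|\le(\varepsilon nM)^2<\varepsilon/2$. This proves (i).

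Fix a subsystem, and regard the cost and $\lambda=-\log(1-r)$ as functions of a real label in $[-M,M]$. The logarithmic derivative of the cost is at most $1/K\le\varepsilon$. That of $\lambda$ exceeds $14\varepsilon$, because $\lambda'\ge99\varepsilon$ and $\lambda<7$. So the rate decreases strictly with the label, and the greedy algorithm processes the types of each subsystem by increasing label. Let $\bar x$ be the simple design of largest label. It is reliable, and hence so is every design $x\ge\bar x$. Therefore the algorithm removes all copies of the types not used by $\bar x$, and all copies but one of the others. Thus $c^0=c\cdot\bar x$.

Simple designs cost strictly between $nK$ and $(n+1)K$. Vectors with more than $n$ components cost more than $(n+1)K$, and vectors with fewer cost less than $nK$. This gives (ii) and the first part of (iii). If $c^*\le c\cdot y\le c^0$, then $y$ has exactly $n$ components, and its cost lies between those of two simple designs. Hence
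$$D\,\Bigl|\sum_{i,j}2^{i-1}y_{ij}-(2^n-1)\Bigr|\le2nM<D.$$
So $y$ expresses $2^n-1$ as a sum of $n$ powers of two. If two of them were equal, we could merge them and use only $n-1$ powers, which is impossible for a number with $n$ binary ones. Hence $y$ is simple.
\end{proof}

The data have bit size polynomial in $n$ and $\log M$. After scaling the costs by $10/K$, the costs and component reliabilities lie in the ranges of \cite[Table 2]{castro}. As in that table, a more reliable type of a subsystem is more expensive.

\section{The Gr\"obner basis of an arbitrary relaxation}\label{sec:groebner}

\begin{theorem}\label{thm:work}
For every $n\ge2$ there is an instance with $n$ subsystems, two types in each, and $V=2^n$, such that every relaxation and its Gr\"obner basis $G$ satisfy
$$|G|\,(|W|+1)\ge\binom{n-1}{\lfloor n/2\rfloor}\ge\frac{V}{4\sqrt n}.$$
For $(LRP)$, with the basis of \cite{castro}, the left-hand side is at most $3nV$.
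\end{theorem}
\begin{proof}
Let $m=\lfloor n/2\rfloor$. Use the labels $0,2$ in subsystems $1,\ldots,n-1$ and the labels $0,2m-1$ in subsystem $n$. Apply Lemma \ref{lem:build} with $T=2m-1$. Let $z$ be the simple design whose only nonzero label is in subsystem $n$. It is optimal. For each $I\subset\{1,\ldots,n-1\}$ with $|I|=m$, let $x^I$ be the simple design with nonzero labels exactly in $I$. It has label $2m$, so it is reliable.

Apply Lemma \ref{lem:exit}(b) to $x^I$ and $z$, and suppose that the resulting $y$ has $c\cdot y\ge c^*$. By Lemma \ref{lem:build}(iii), $y$ is simple, with label $2m-1$ or $2m$. As $y\ge x^I\wedge z$, its labels outside $I\cup\{n\}$ vanish. By parity, label $2m$ forces $y=x^I$, which is excluded, and label $2m-1$ forces $y=z$.

So in all cases $y\in\pi(W)\cup\{z\}$. Each $x^I$ is therefore the sum of an element of $\pi(W)\cup\{z\}$ and an element of $\pi(G)$, which gives the first inequality. The second follows from the standard estimate $\binom{q}{\lceil q/2\rceil}\ge2^q/(2\sqrt q)$. Finally, $(LRP)$ has $|G|=3n$ and $|W|+1\le V$.
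\end{proof}

So no relaxation improves the work of \cite{castro} on this family by more than a factor $12n^{3/2}$. The proof uses only designs of the best and the second best cost. It therefore survives if $c^0$ is replaced by the cost of any nonoptimal reliable design. The parity device recalls Jeroslow's example \cite{jeroslow}, and as there the instance is easy to solve by inspection.

Theorem \ref{thm:work} leaves open that $|G|$ and $|W|$ are both near $\sqrt V$. We now give instances where no strengthening achieves this.

Let $J$ be a set of $s$ subsystems, and fix a choice $p$ of components for the other subsystems. For $i\in J$, let $X_i$ and $Z_i$ be disjoint sets of $\kappa$ types each. Let ${\mathcal X}_p$ be the set of designs that equal $p$ outside $J$ and have, in each $i\in J$, a single component, taken from $X_i$. Define ${\mathcal Z}_p$ in the same way from the $Z_i$. Let $W_p$ be the set of points of $\pi(W)$ that equal $p$ outside $J$.

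\begin{lemma}\label{lem:pairs}
Suppose that for all $x\in{\mathcal X}_p$ and $z\in{\mathcal Z}_p$:
\begin{itemize}
\item $x$ and $z$ are reliable and $c\cdot z<c\cdot x\le c^0$;
\item every design $y\notin\{x,z\}$ with $x\wedge z\le y\le x\vee z$ has $c\cdot y<c^*$ or $c\cdot y>c\cdot x$.
\end{itemize}
Then the Gr\"obner basis of every strengthening has $|G|\ge\kappa^s(\kappa^s-|W_p|)$.
\end{lemma}
\begin{proof}
For each of the $\kappa^{2s}$ pairs $(x,z)$ take $y$ from Lemma \ref{lem:exit}(c). By hypothesis, $y=z$ or $y\in W_p$. In the first case $x-z\in\pi(G)$. This vector determines the pair, so there are at most $|G|$ such pairs. In the second case $y$ has a component in each $i\in J$. That component belongs to $x$ if it is in $X_i$, and to $z$ if it is in $Z_i$. So a given $y$ arises from at most $\kappa^s$ pairs. Hence $\kappa^{2s}\le|G|+\kappa^s|W_p|$.
\end{proof}

To apply the lemma we use $h=(1,\ldots,1,1-s)\in\ZZ^s$. The sum $h(I)=\sum_{i\in I}h_i$ vanishes only when $I$ is empty or equal to $\{1,\ldots,s\}$.

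\begin{theorem}\label{thm:tradeoff}
For every $n\ge2$ and every even $k\ge2$ there is an instance with $n$ subsystems, $k$ types in each, and $V=k^n$, such that every strengthening and its Gr\"obner basis $G$ satisfy
$$|G|\ge\frac V{2^n}\Bigl(\frac V{2^n}-|W|\Bigr).$$
In particular $|G|+|W|\ge V/2^n$, and $|W|\le V/2^{n+1}$ implies $|G|\ge V^2/2^{2n+1}$.
\end{theorem}
\begin{proof}
Let $\kappa=k/2$, $s=n$ and $J=\{1,\ldots,n\}$. Give the types of $Z_i$ the labels $0,\ldots,\kappa-1$, and those of $X_i$ the labels $2n\kappa h_i+j$ for $\kappa\le j<2\kappa$. Apply Lemma \ref{lem:build} with $T=0$.

The designs $z$ have labels in $[0,n\kappa)$, and the designs $x$ have labels in $[n\kappa,2n\kappa)$. A simple design that uses $X_i$ exactly for $i\in I$ has its label in $2n\kappa h(I)+[0,2n\kappa)$. If $I$ is nonempty and proper, this label is negative or at least $2n\kappa$. A design that is not simple costs more than $c^0$. So Lemma \ref{lem:pairs} applies, and $\kappa^n=V/2^n$.
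\end{proof}

For fixed $n$, the basis of \cite{castro} has $O(k^2)$ elements and leaves $O(k^n)$ nodes. On these instances, any strengthening that leaves $o(k^n)$ nodes has a basis with $\Omega(k^{2n})$ elements.

\section{The test set for a single right-hand side}\label{sec:single}

The previous proofs use that a Gr\"obner basis serves many right-hand sides. From now on in this section, $G$ is any test set for $S$. We arrange that some of the cheapest reliable designs form an error-correcting code.

Let $V=k_1\cdots k_n$. Call a set $J$ of subsystems \emph{large} if $\prod_{i\in J}k_i\ge\sqrt V$. Every set is large or has a large complement. Given a labelling and an integer $L\ge1$, call a simple design $x$ \emph{$L$-isolated} if $|a\cdot x-a\cdot y|\ge L$ for every simple design $y\ne x$ that agrees with $x$ on a large set.

\begin{lemma}\label{lem:code}
Let $C$ be a nonempty set of $L$-isolated designs, whose labels are distinct and lie in an interval of $L$ consecutive integers. Apply Lemma \ref{lem:build} with $T$ the least of these labels. Then for every relaxation and every test set $G$,
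$$|G|\,(|W|+1)\ge|C|-1\qquad\mbox{and}\qquad|G|+2^n|W|\ge|C|-1.$$
\end{lemma}
\begin{proof}
By isolation, a member of $C$ is determined by its restriction to any large set. For each of the $|C|-1$ nonoptimal $x\in C$, take $y$ from Lemma \ref{lem:exit}(a), with $z$ optimal. Let $J$ be the set of subsystems in which $y$ has a copy of the component of $x$. There are two cases.
\begin{enumerate}
\item $J$ is not large. Since $y\ge0$, the positive part of $x-y\in\pi(G)$ is the restriction of $x$ to the complement of $J$, which is large. So at most $|G|$ designs $x$ fall in this case.
\item $J$ is large. If $c\cdot y\ge c^*$, then $y$ is simple by Lemma \ref{lem:build}(iii), and $T\le a\cdot y\le a\cdot x<T+L$. This contradicts the isolation of $x$. Hence $y\in\pi(W)$, and at most $|G|\,|W|$ designs fall in this case. Moreover $x\wedge y$ is the restriction of $x$ to $J$, so it determines $x$. It is a $0/1$ vector below $y$, and $y$ has at most $n$ components. So the number of designs in this case is also at most $2^n|W|$.\qedhere
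\end{enumerate}
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n\ge2$. In each of the following cases there is an instance with $k_i$ types in subsystem $i$ and $V=k_1\cdots k_n$ such that, for every relaxation and every test set $G$, both $|G|(|W|+1)$ and $|G|+2^n|W|$ are at least $B-1$.
\begin{enumerate}
\item[(a)] The numbers $k_1,\ldots,k_n\ge2$ are pairwise coprime, and $B=\sqrt V/(2n)$.
\item[(b)] $k_1=\cdots=k_n=k\ge5$, and $B=(k/4)^{n/2}/(34n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemma \ref{lem:code} it suffices to find a labelling and a set $C$ with $|C|\ge B$.

(a) We use a Chinese remainder code (see \cite{grs}). Put $a_{ij}=(j-1)V/k_i$ and $L=\lceil\sqrt V\rceil$. As $V/k_i$ is invertible modulo $k_i$, the label of a simple design modulo $k_i$ determines its type in subsystem $i$. So the labels of the simple designs are distinct. If two of these designs agree on $J$, their labels differ by a nonzero multiple of $\prod_{i\in J}k_i$. Hence all simple designs are $L$-isolated. Their labels lie in $[0,nV)$, which is covered by $nL$ intervals of $L$ integers. One interval contains at least $V/(nL)\ge B$ labels.

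(b) We use a random code, as in the Gilbert--Varshamov argument. Put $M=k^{3n}$, $\Delta=2^nk^{n/2}$ and $L=\lfloor M/(8\Delta)\rfloor\ge M/(16\Delta)$. Choose the $a_{ij}$ independently and uniformly in $\{1,\ldots,M\}$. For simple designs $x\ne y$, the difference $a\cdot x-a\cdot y$ takes any given value with probability at most $1/M$. So two simple designs share a label with probability at most $k^{2n}/(2M)<1/2$.

A set is now large when it has at least $n/2$ elements, so at most $\Delta$ simple designs agree with a given $x$ on a large set. Thus $x$ fails to be $L$-isolated with probability at most $2L\Delta/M\le1/4$. By Markov's inequality, at least $V/2$ designs are $L$-isolated with probability at least $1/2$. Fix a labelling with this property in which no two simple designs share a label. Their labels are covered by $\lceil nM/L\rceil\le17n\Delta$ intervals of $L$ integers. One interval contains the labels of at least $V/(34n\Delta)=B$ isolated designs.
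\end{proof}

If the $k_i$ in (a) are the first $n$ primes, then $U$ is polynomial in $n$ and $V\ge n!$. Hence $2^n=V^{o(1)}$, and even $|G|+|W|\ge V^{1/2-o(1)}$. In (b), for fixed $k$, the work is exponential in the number $N$ of variables.

The next result shows that the exponent $1/2$ cannot be raised. Its proof adapts the meet in the middle idea of Horowitz and Sahni \cite{horowitz}, with a splitting position that depends on the design.

\begin{theorem}\label{thm:upper}
For every feasible instance with integer costs there is a strengthening, obtained by adding one inequality to $(LRP)$, whose least point is an optimal reliable design and which has a test set with $|G|\le7U\sqrt V$. In particular $W=\emptyset$.
\end{theorem}
\begin{proof}
Number the coordinates $1,\ldots,N$, subsystem by subsystem. Let $\prec$ compare costs and then break ties lexicographically. We use the same rule on any block of consecutive coordinates. Slack variables are determined by $x$; we put them last in the lexicographic order and omit them.

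Let $\Lambda$ be the feasible set of $(LRP)$, let $x^*$ be the least reliable design, and put $S=\{x\in\Lambda:x\succeq x^*\}$. For a large integer $\mu$, the vector $\tilde c=\mu c+((U+1)^{N-1},\ldots,U+1,1)$ orders $\Lambda$ as $\prec$ does. So $S$ is cut out of $\Lambda$ by $\tilde c\cdot x\ge\tilde c\cdot x^*$. It contains all reliable points of $\Lambda$, and its least point is $x^*$.

For $0\le j\le N$, split $x\in\Lambda$ into a \emph{head}, formed by its first $j$ coordinates, and a \emph{tail}. For $j\ge1$ put $\sigma_j(x)=1$ if the head has a component in the subsystem of coordinate $j$, and $\sigma_j(x)=0$ otherwise. Put $\sigma_0(x)=1$. Let $P_{j,\sigma}$ and $Q_{j,\sigma}$ be the sets of heads and of tails of the points of $\Lambda$ with $\sigma_j=\sigma$. Any head in $P_{j,\sigma}$ and any tail in $Q_{j,\sigma}$ form a design. Indeed, only the subsystem of coordinate $j$ can be split, and it has a component in the head if $\sigma=1$ and in the tail if $\sigma=0$.

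Let $\alpha_j(x)$ and $\beta_j(x)$ be the ranks of the head and the tail of $x$ in $P_{j,\sigma_j(x)}$ and $Q_{j,\sigma_j(x)}$, counted from $1$ in increasing order. A head and a tail of no larger ranks form a design $\preceq x$, which therefore lies in $\Lambda$. Hence
\begin{equation}\label{eq:ranks}
\alpha_j(x)\,\beta_j(x)\le V.
\end{equation}

We now give a vector of $G$ for each $x\in S\setminus\{x^*\}$. The number $\alpha_N(x)$ is the rank of $x$ in $\Lambda$. So at most $\sqrt V$ points have $\alpha_N(x)\le\sqrt V$, and for them we take $x-x^*$. For any other $x$, let $j$ be the least index with $\alpha_j(x)>\sqrt V$. Then $j\ge1$, as $\alpha_0(x)=1$. We have $\alpha_{j-1}(x)\le\sqrt V$, and $\beta_j(x)<\sqrt V$ by (\ref{eq:ranks}). Write $x=(p,x_j,q)$ and $\sigma=\sigma_{j-1}(x)$.
\begin{enumerate}
\item Suppose that $p$ has an immediate predecessor $p^-$ in $P_{j-1,\sigma}$, and that $(p^-,x_j,q)\succeq x^*$. This point is a design preceding $x$, so it lies in $S$. We take the vector $(p-p^-,0,0)$. It is determined by $j$, $\sigma$ and $\alpha_{j-1}(x)$, so at most $2N\sqrt V$ vectors arise.
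\item Otherwise $p$ is the least element of $P_{j-1,\sigma}$ with $(p,x_j,q)\succeq x^*$. We take $x-x^*$. The data $j,\sigma,x_j$ determine $\sigma_j(x)$. Together with $\beta_j(x)$ they determine $q$, and then $p$. So at most $2(U+N)\sqrt V$ points arise.
\end{enumerate}
Since $N\le U$, we get $|G|\le(1+4N+2U)\sqrt V\le7U\sqrt V$.
\end{proof}

This construction uses $x^*$. It shows that Theorem \ref{thm:lower} is sharp, and it is not proposed as an algorithm.

Theorem \ref{thm:lower} is not a disguised form of NP-hardness, for it fails if variables may be negative. Its instances have a unique optimum $x^*$. Take a basis $g_1,\ldots,g_N$ of $\ZZ^N$ with $c\cdot g_1>0$, and with $g_2,\ldots,g_N$ lexicographically positive and of cost zero. For any other reliable design $x$, the coefficient of $g_1$ in $x-x^*$ is positive. After replacing $g_1$ by $g_1-\mu(g_2+\cdots+g_N)$ with $\mu$ large, all coefficients are nonnegative. Then $x^*+\NN g_1+\cdots+\NN g_N$ contains all reliable designs, has no point cheaper than $c^*$, and has a test set of size $N$.

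\section{Random test problems}\label{sec:random}

The trade-off of Theorem \ref{thm:tradeoff} does not need finely tuned data. We take the parameters of the rows $n=15$ of \cite[Table 2]{castro}, namely $R_0=0.9$, $u_{ij}=4$ and $k$ types per subsystem. For each subsystem we draw $k$ real costs from $[10,20]$ and $k$ reliabilities from $[0.99,0.998]$, all uniformly and independently. That table requires more reliable types to cost more, which we implement by sorting both samples.

\begin{theorem}\label{thm:random}
There is a constant $\delta>0$ such that the following holds for this model with probability tending to $1$ as $k\to\infty$. The number of designs cheaper than $c^*$, which is $|W|$ for $(LRP)$, is $\Theta(k^{19})$. Every strengthening and its Gr\"obner basis $G$ satisfy
$$|W|\ge\delta k^{19}\qquad\mbox{or}\qquad|G|\ge\delta k^{22}.$$
\end{theorem}
\begin{proof}
All assertions on the sample hold with probability tending to $1$. Let $\varphi(\theta)=0.982+0.0008\,\theta$. By the Glivenko--Cantelli theorem, $r_{ij}=\varphi(c_{ij})+o(1)$ uniformly in $i,j$. Also, for fixed $\varepsilon>0$, every subinterval of $[10,20]$ of length $\varepsilon$ contains at least $\varepsilon k/20$ costs of each subsystem. Call a subsystem \emph{single} if it has one component. A design with at most ten single subsystems has at least $20$ components, so it costs at least $200$.

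\emph{The greedy bound.} The function $-\log(1-\varphi(\theta))-(\theta/10)\log100$ is convex, zero at $10$ and negative at $20$. So the rate $\theta/(-\log(1-\varphi(\theta)))$ attains its minimum on $[10,20]$ only at $10$. Hence all types of cost at least $10.1$ are processed before the cheapest type of any subsystem. They are removed completely, because four copies of each cheapest type give reliability at least $(1-10^{-8})^{15}$. The other types have $r_{ij}<0.9901$, and $0.9901^{11}<0.9$. So the output has at most ten single subsystems, and $c^0\ge200$.

\emph{The limit problem.} Allow components of any cost $\theta\in[10,20]$ and reliability $\varphi(\theta)$, and let $\bar c$ be the optimal value. Eleven single subsystems of cost $10.7$ and four pairs of components of cost $10$ have reliability $0.99056^{11}\cdot0.9999^4>0.9$. So $\bar c\le197.7$, and the optimum is attained, by compactness.

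Suppose that an optimum has $s$ single subsystems, of total cost $\tau$. From $\varphi\le e^{\varphi-1}$ we get $0.018s-0.0008\tau\le\log(10/9)<0.1056$, that is, $\tau>22.5s-132$. Then $\bar c\ge\tau+20(15-s)>168+2.5s$, which excludes $s\ge12$. So $s=11$, and there are exactly $19$ components. By the inequality of the means we may assume that the single subsystems, say $J=\{1,\ldots,11\}$, have a common cost $\gamma$. Then $10.5<\gamma\le10.7$, and the other eight costs $\theta_1,\ldots,\theta_8$ lie in $[10,12.2]$.

For fixed $\eta>0$, the designs of the limit problem with cost at most $\bar c-\eta$ have at most $19$ components. By compactness their reliabilities are bounded by a constant smaller than $R_0$. Therefore
\begin{equation}\label{eq:limit}
c^*>\bar c-\eta.
\end{equation}

\emph{The pairs.} Fix a small $\varepsilon>0$, and let $\kappa=\lfloor\varepsilon k/20\rfloor$ and $h=(1,\ldots,1,-10)\in\ZZ^{11}$. For $i\in J$, choose sets $Z_i$ and $X_i$ of $\kappa$ types, with costs in
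$$\gamma+[\varepsilon,2\varepsilon]\qquad\mbox{and}\qquad\gamma+100\varepsilon h_i+[3\varepsilon,4\varepsilon]$$
respectively. In the other four subsystems, let $p$ consist of eight components placed as in the limit optimum, with costs in $\theta_l+[0,\varepsilon]$. There are at least $\kappa^8/16$ different $p$.

The function $\sum_{i\in J}\log\varphi(\gamma+100\varepsilon h_i+3\varepsilon)$ has positive derivative at $\varepsilon=0$, since $h(J)=0$. So for small fixed $\varepsilon$, the reliabilities of the designs of ${\mathcal X}_p$, computed with $\varphi$, exceed $R_0$ by a constant. The same holds for ${\mathcal Z}_p$, as $\varphi$ is increasing. Hence all these designs are reliable. For $x\in{\mathcal X}_p$ and $z\in{\mathcal Z}_p$ we have
$$c\cdot z<c\cdot x\le\bar c+52\varepsilon<200\le c^0.$$

Let $y\notin\{x,z\}$ be a design between $x\wedge z$ and $x\vee z$. If it has at least $20$ components, it costs more than $x$. Otherwise it uses $X_i$ for $i$ in a nonempty proper subset $I$ of $J$, and $Z_i$ for the other $i\in J$. Its cost then lies in $\bar c+100\varepsilon h(I)+[0,52\varepsilon]$. If $h(I)\ge1$, this exceeds $c\cdot x$. If $h(I)\le-1$, it is below $c^*$, by (\ref{eq:limit}) with $\eta=48\varepsilon$. So Lemma \ref{lem:pairs} applies to every $p$.

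The sets $W_p$ are disjoint. If $|W|\le\kappa^{19}/32$, then some $p$ has $|W_p|\le\kappa^{11}/2$, and so $|G|\ge\kappa^{22}/2$. Finally, $I=\{11\}$ gives at least $\kappa^{19}/16$ designs cheaper than $c^*$. There are $O(k^{19})$ such designs in all, since each has at most $19$ components.
\end{proof}

The constant $\delta$ is very small. The theorem describes the growth in $k$, and makes no prediction for the values $k\le4$ tested in those rows.

\section{Conclusion}\label{sec:conclusion}

We have determined the worst-case work of the walk back procedure over all relaxations, up to factors polynomial in $U$. It is $V$ for Gr\"obner bases, a value already attained by the closed formula of \cite{castro}, and $\sqrt V$ for arbitrary test sets. So for this problem the challenge of \cite{tayur,castro}, to obtain efficient algorithms from convenient bases, cannot be met in the worst case by the choice of relaxation and test set alone.

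The bounds do not cover methods that branch, that prune by further rules such as dominance, or that handle the test set without listing it. It remains open whether Theorem \ref{thm:tradeoff} has an analogue for relaxations that drop the equations (\ref{eq:rows}), and what the exact exponent in Theorem \ref{thm:lower}(b) is for fixed $k$.

\end{document}
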